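# Training Through Any Compressor: The Bit Complexity of Vertical Federated Learning with a b-Bit Forward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the communication needed to train a compressed model on vertically partitioned data grows with the communication needed to run it. Suppose one forward pass exchanges $b$ bits. The local models, compressors and server model may be arbitrary, even discontinuous, and the objective is the bounded loss of the compressed model under Gaussian weight noise. We give an algorithm that sends no gradients and converges at rate $O(b^{1/4}/\sqrt T)$, with no error floor and no dependence on the number of parameters, embedding components or parties. It finds an $\epsilon$-stationary point, without substantially raising the loss, using $O(b^{3/2}/\epsilon^4)$ bits. We prove that this is optimal among all interactive protocols when $b\ge\epsilon^{-4}$. A single gradient costs $\Theta(b^2/\epsilon^2)$ bits, so for large $b$ an entire training run is cheaper than one gradient. When the server model and labels are shared, the cost of training is linear in $b$.

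## 1. Introduction

In Vertical Federated Learning (VFL), several parties hold different features of the same samples. A clinic and a laboratory, for example, may keep separate records on the same patients. Each party turns its features into an embedding, and a server model combines the embeddings into a prediction. Embeddings cross the network for every sample, both in training and after deployment, so it is natural to compress them.

Castiglia et al. (2022) gave the first convergence analysis of embedding compression. Their algorithm, Compressed VFL (C-VFL), shares the labels and the compressed server model with all parties. Under smoothness and bounded embedding gradients, it converges at rate $O(1/\sqrt T)$ up to an error floor proportional to the compression error. To remove the floor, a quantizer needs order $\log T$ bits per component, and top-$k$ sparsification must eventually keep every component. Their experiments, however, succeed with two to four bits per component. They name weaker gradient assumptions and adaptive compressors as open directions.

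This suggests treating the compressor as a permanent part of the model and asking:

> If a model can be evaluated with $b$ bits of communication, how many bits does it take to train it?

For arithmetic operations, a gradient costs a constant multiple of an evaluation (Baur & Strassen, 1983). That argument differentiates every intermediate result, and a string of bits has no derivative. It is therefore unclear whether the cost of training is bounded by any function of $b$ and the accuracy alone.

We show that it is, and we find the exponent of $b$. Our contributions are as follows.

1. We give an algorithm that converges through any $b$-bit forward pass, including interactive and adaptive ones. It uses $O(b^{3/2}/\epsilon^4)$ bits and assumes nothing about derivatives or compression error.
2. We prove a lower bound of $\Omega(\min\{b^{3/2}/\epsilon^4,\ b^2/\epsilon^2\})$ bits, which matches the algorithm when $b\ge\epsilon^{-4}$. It allows unlimited rounds, memory and local computation.
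3. We prove that one gradient costs $\Theta(b^2/\epsilon^2)$ bits. Thus the analogue of the Baur–Strassen theorem for communication holds with a quadratic loss, and this loss is necessary.
4. We quantify two design choices. At fixed accuracy, training costs $\Theta(b)$ bits with a shared server as in C-VFL. With a private server and noise added to smooth embeddings in place of the weights, it costs $\Theta(b^2)$ bits.

**Related Work.** Error feedback removes the floor of C-VFL for contractive compressors (Valdeira et al., 2024). It requires smoothness, bounded embedding derivatives and a stored surrogate for each sample. Beznosikov et al. (2026) study compression through a saddle point reformulation. These methods target the uncompressed model. We target the compressed model that is actually run, so the guarantees concern different objectives. Zeroth-order VFL methods have rates that depend on the number of local parameters or on the embedding size (Zhang et al., 2021; Wang et al., 2023).

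Our estimator combines the score function method (Williams, 1992) with Gaussian smoothing (Nesterov & Spokoiny, 2017). Averaging a score over the preimage of an observed action appears in Eisenach et al. (2019). The fact that $b$ bits carry Fisher information of trace $O(b)$ about a Gaussian mean is due to Barnes et al. (2020). Malladi et al. (2023) explain fast zeroth-order training by assuming a Hessian of small effective rank. In our setting the corresponding curvature bound is proved.

Earlier lower bounds for feature-partitioned optimization concern restricted classes of algorithms (Chen et al., 2017). Korhonen & Alistarh (2021) prove unrestricted bounds for sums of local objectives. Our proof builds on the interactive data-processing method of Liu et al. (2017) and Hadar et al. (2019). We gain an extra factor of $b$ by hiding each bit in an inner product, an idea from query-to-communication lifting (Chattopadhyay et al., 2019). We know of no earlier tight bound on training communication in terms of forward communication.

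**Outline.** Section 2 defines the problem and Section 3 presents the algorithms. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Formulation

There are $M$ parties and a server, which has index $m=0$. We call all of them participants. Participant $m$ holds parameters $\theta_m\in\mathbb R^{d_m}$ and private data $x_m^i$ for each of $N$ samples. The server's data may include labels and features of its own. The global model is $\Theta=(\theta_0,\dots,\theta_M)\in\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. Every message is visible to all participants and is counted once. Shared randomness is free.

A *forward pass* on sample $i$ is a protocol in which the messages so far determine who speaks next. A message may be any measurable function of the earlier messages and of the speaker's parameters, data and private coins. We write $\tau$ for the transcript.

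**Assumption 1. Bounded communication:** A forward pass sends at most $b$ bits, where $b\ge1$.

**Assumption 2. Bounded loss:** The loss is a known function $l(\tau,i)\in[0,1]$.

In the usual architecture, party $m$ uploads a compressed embedding $\mathcal C_m(h_m(\theta_m;x_m^i))$ and the server privately computes a loss in $[0,1]$. The server meets Assumption 2 by announcing one random bit whose mean is that loss.

We call a forward pass *simultaneous* if each participant sends one message that does not depend on the others. The architecture of C-VFL is simultaneous: its labels are public and the server's message is $\mathcal C_0(\theta_0)$.

A deterministic $b$-bit model has only finitely many loss values, so its gradient is zero wherever it exists. To obtain a meaningful gradient, each participant adds noise to its weights before each pass. The objective is

$$F(\Theta)=\mathbb E\,l(\tau,i),\tag{1}$$

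where $i$ is uniform and the pass is run with weights $\Theta+z$, $z\sim\mathcal N(0,I_d)$. This is exactly the expected loss of the randomized, compressed model. Noise of any scale $r$ reduces to this case by rescaling, and accuracy $\epsilon$ below then means gradient norm $\epsilon/r$ in the original units.

**Definition 2.1. Solution:** Given an initial model $\Theta^0$, a model $\Theta$ is an *$\epsilon$-solution* if
$$\|\nabla F(\Theta)\|\le\epsilon\quad\text{and}\quad F(\Theta)\le F(\Theta^0)+\tfrac1{10}.$$

The second condition excludes plateaus on which the gradient vanishes because the loss has saturated.

**Definition 2.2. Communication cost:** An architecture specifies $M$, $N$, the forward pass, $l$ and $\Theta^0$, and is known to everyone. Let $\mathrm{Train}(b,\epsilon)$ be the least $C$ such that every architecture satisfying Assumptions 1–2 has a $C$-bit protocol that, on every dataset, finds an $\epsilon$-solution with probability at least $2/3$. Define $\mathrm{Grad}(b,\epsilon)$ in the same way for estimating $\nabla F(\Theta^0)$ to within $\epsilon$. In both tasks each participant outputs only its own block.

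The protocols in Definition 2.2 may send any messages. In particular, they may use backward messages, error feedback and local iterations.

## 3. Algorithm

After a forward pass, each participant computes the mean of its own noise given the transcript. Let $p_m(\tau;v)$ be the probability that participant $m$, with weights $v$ and data $x_m^i$, sends its messages in $\tau$ when it receives the other messages in $\tau$. Then
$$\Pr[\tau\mid z,i]=\prod_m p_m(\tau;\theta_m+z_m).$$
The noise blocks are therefore independent given $(\tau,i)$, and

$$s_m:=\mathbb E[z_m\mid\tau,i]=\frac{\mathbb E_{z_m}[z_m\,p_m(\tau;\theta_m+z_m)]}{\mathbb E_{z_m}[p_m(\tau;\theta_m+z_m)]}.\tag{2}$$

Participant $m$ can evaluate (2) without communicating. We write $s=(s_0,\dots,s_M)$ and $g=(l(\tau,i)-\frac12)s$.

**Algorithm 1: Training from transcripts**

1. For $t=0,\dots,T-1$:
   - Draw a sample $i$ with the shared randomness.
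   - Run one forward pass with weights $\Theta^t+z$, obtaining $\tau$.
   - Each participant computes (2) and sets $\theta_m^{t+1}=\theta_m^t-\eta\,(l(\tau,i)-\frac12)\,s_m$.
2. Output $\hat\Theta=\Theta^t$ for a shared uniform $t\in\{0,\dots,T-1\}$.

The total communication is at most $bT$ bits. For an arbitrary model, (2) may be expensive to compute. For simultaneous passes, the following variant needs only local model evaluations.

**Algorithm 2: Training with a shared server**

Replace the iteration of Algorithm 1 by these steps.

1. Draw a shared sample $i$. Each participant sends two messages, generated with independent noise and coins.
2. Each participant $m$ repeats the following $Q$ times without communicating. It draws fresh $z_m$ and recomputes its own message. For each other participant it independently picks one of the two received messages uniformly. With the resulting transcript $\tau$, it records $(l(\tau,i)-\frac12)z_m$.
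3. Participant $m$ averages its records to obtain $g_m$ and sets $\theta_m^{t+1}=\theta_m^t-\eta g_m$.

**Privacy.** Algorithm 1 sends only the messages needed to evaluate the loss, so the server need not publish its model or labels. The transcripts can still leak information, and we claim no formal privacy guarantee.

## 4. Analysis

The raw noise $z$ has squared norm about $d$. Conditioning on the transcript reduces this to $O(b)$.

**Lemma 1.** Let $s'$ be an independent copy of $s$. Under Assumptions 1–2, $\mathbb Eg=\nabla F(\Theta)$, and for every $v\in\mathbb R^d$,
$$\mathbb E\langle v,s\rangle^2\le\|v\|^2,\qquad \mathbb E\,e^{\|s\|^2/(2b)}\le2,\qquad \mathbb E\cosh\frac{\langle s,s'\rangle}{\sqrt b}\le2.$$
In particular, $\mathbb E\|s\|^2\le2b\ln2$.

The usual analysis of stochastic gradient descent would now give $O(b/\epsilon^4)$ iterations. We do better because the noise is spread over many directions, while a bounded function smoothed by a Gaussian cannot curve sharply in all of them. At a given model $\Theta$, define
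$$\mathcal R(\Delta)=F(\Theta+\Delta)-F(\Theta)-\langle\nabla F(\Theta),\Delta\rangle.$$

**Lemma 2.** If $0<\eta\le b^{-1/4}$, then $\big(\mathbb E\,\mathcal R(-\eta g)^2\big)^{1/2}\le\frac12\eta^2\sqrt b$.

**Theorem 4.1. Convergence with any compressor:** Under Assumptions 1–2, let $\kappa\in(0,1]$ and $\eta=\kappa/(b^{1/4}\sqrt T)$. Algorithm 1 satisfies
$$\mathbb E\|\nabla F(\hat\Theta)\|^2\le\frac{2b^{1/4}}{\kappa\sqrt T},\qquad \mathbb E\big(F(\hat\Theta)-F(\Theta^0)\big)_+\le\kappa.$$
Consequently, $\mathrm{Train}(b,\epsilon)=O(b^{3/2}/\epsilon^4)$ for $\epsilon\le1$.

The compressor stays fixed as $T$ grows, and the bound has no floor. The next theorem shows that, for large $b$, no use of backward messages improves the worst case.

**Theorem 4.2. Lower bound for all protocols:** There are absolute constants $c>0$ and $b_0$ such that, for $b\ge b_0$ and $0<\epsilon\le1/512$,
$$\mathrm{Train}(b,\epsilon)\ge c\min\Big\{\frac{b^{3/2}}{\epsilon^4},\ \frac{b^2}{\epsilon^2}\Big\}.$$
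This holds with one party, one upload and a one-bit reply from the server. If also $b\ge\epsilon^{-4}$, then
$$\mathrm{Train}(b,\epsilon)=\Theta(b^{3/2}/\epsilon^4).$$

In the hard instance the loss has slope of order $\epsilon$ along a hidden direction, and it rises once the weights have norm of order $b^{1/4}$. For $b\ge\epsilon^{-4}$, a solution must contain order $\sqrt b/\epsilon^2$ nats of information about that direction. Every $b$ bits of communication supply only $O(\epsilon^2)$ nats.

**Theorem 4.3. Cost of one gradient:** For $b\ge b_0$ and $0<\epsilon\le1/512$, $\mathrm{Grad}(b,\epsilon)=\Theta(b^2/\epsilon^2)$.

**Remark 4.4.** The upper bound also gives gradients of noiseless functions. Suppose $l^*(\Theta)$ and its gradient are 1-Lipschitz, and a $b$-bit protocol always evaluates $l^*$ to within $\epsilon^2/\sqrt d$, where $\epsilon\le1$. With noise scale $r=\epsilon/\sqrt d$, evaluation error and smoothing each change the gradient by at most $\epsilon$.

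Let $l,l'$ be the outputs of two independent passes, and let $s$ come from the first. Then $(l-l')s/r$ is unbiased for the smoothed gradient. Gaussian concentration gives $\mathbb E((l-l')/r)^4=O(1)$, and Lemma 1 gives $\mathbb E\|s\|^4=O(b^2)$. By Cauchy–Schwarz the estimator has second moment $O(b)$. Hence $O(b^2/\epsilon^2)$ bits give $\nabla l^*$ to within $3\epsilon$ with probability $2/3$.

Sharing the server lets each participant evaluate the loss on messages it never sent. This saves a factor of $\sqrt b$.

**Theorem 4.5. Convergence with a shared server:** Suppose the forward pass is simultaneous. With $Q\ge d$, $\kappa\in(0,1]$ and $\eta=\kappa/\sqrt T$, Algorithm 2 satisfies
$$\mathbb E\|\nabla F(\hat\Theta)\|^2\le\frac2{\kappa\sqrt T},\qquad\mathbb E\big(F(\hat\Theta)-F(\Theta^0)\big)_+\le\kappa.$$
For $\epsilon\le1/10$, training such architectures takes $O(b/\epsilon^4)$ bits, and some of them require $\Omega(b)$ bits.

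**Common Compressors.** Dither is often added to the embeddings. In this *dithered setting* there is no weight noise. Participant $m$'s messages depend on $\theta_m$ only through $h_m(\theta_m;x_m^i)+z_m$, with $z_m$ standard Gaussian, and $F$ is again the expected loss. We assume that, for each sample, the first and second derivatives of the stacked embedding $h(\Theta)$ have operator norm at most 2. Algorithm 1 is run with
$$g=(l(\tau,i)-\tfrac12)\,Dh(\Theta)^{\top}s,\qquad s=\mathbb E[z\mid\tau,i].\tag3$$

**Theorem 4.6. Dithered embeddings:** Let $b\ge b_0$ and $0<\epsilon\le1/512$. In the dithered setting, (3) finds an $\epsilon$-solution with $O(b^2/\epsilon^4)$ bits and probability at least $2/3$. Some architectures in this setting require $\Omega(b^2/\epsilon^2)$ bits from every protocol.

For the compressors in Table 1, a party obtains its update from low-dimensional integrals and one local backpropagation. For top-$k$ sparsification, $k$ can stay fixed, and communication is then polylogarithmic in the embedding size.

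*Table 1. Compressors for an embedding of size $P_m$, with $q$ bits per transmitted component.*

| | Scalar quantization | Planar lattice quantization | Top-$k$ sparsification |
|---|---|---|---|
| Bits per pass | $qP_m$ | $qP_m$ | $k(q+\lceil\log_2P_m\rceil)$ |
| Computing $s_m$ | closed form | two-dimensional integrals | one-dimensional integrals |

## 5. Conclusion

A model that runs on $b$ bits can be trained to a fixed accuracy with $\Theta(b^{3/2})$ bits in the worst case, whatever its size or compressor. The exponent is $1$ with a shared server, and $2$ for dithered embeddings or a single gradient.

The optimal dependence on $\epsilon$ remains open for training when $b<\epsilon^{-4}$, and in the settings of Theorems 4.5 and 4.6. Our hard instances use exponentially large lookup tables, and Algorithm 1 does not bound local computation for general models. It would be useful to know which architectures permit a polynomial-time version.

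## A. Proofs of Theorems 4.1–4.3 and 4.5

### A.1. Additional Notation

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Divergences and mutual information are in nats.

Let $f(v)\in[0,1]$ be the expected loss of a pass run with weights exactly $v$. Then $F(\Theta)=\mathbb Ef(\Theta+z)$. Differentiating the Gaussian density gives

$$\nabla F=\mathbb E\big[(f(\Theta+z)-\tfrac12)z\big],\qquad\nabla^2F=\mathbb E\big[(f(\Theta+z)-\tfrac12)(zz^\top-I)\big].\tag{A.1}$$

Testing against unit vectors and using Cauchy–Schwarz gives $\|\nabla F\|\le\frac12$ and $\|\nabla^2F\|_{\rm op}\le1$. In the same way, any square-integrable random variable $\xi$ satisfies

$$\|\mathbb E[\xi z]\|^2\le\operatorname{Var}\xi.\tag{A.2}$$

For the lower bounds, let $\mathcal X=\{0,1\}^{n+1}$ and
$$\chi(x,y)=(-1)^{x_0+y_0+x_1y_1+\dots+x_ny_n}.$$
Densities and $L^p$ norms on $\mathcal X$ refer to the uniform probability measure. The operator $(\chi\beta)(x)=\mathbb E_y[\chi(x,y)\beta(y)]$ maps constants to zero. By Parseval's identity its $L^2$ operator norm is $2^{-n/2}$.

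For $|\rho|\le1$, let $\mathcal P_\rho$ be the law on $\mathcal X^2$ with density $1+\rho\chi$. Its marginals are uniform, and $\chi$ has mean $\rho$ under it. For a density $\alpha$, put $\operatorname{Ent}\alpha=\mathbb E[\alpha\ln\alpha]$.

### A.2. Supporting Lemmas

**Proof of Lemma 1.** The loss is a function of $(\tau,i)$, so $\mathbb Eg=\mathbb E[(l-\frac12)z]=\nabla F$ by (A.1). Fix $i$. Conditional Jensen gives
$$\mathbb E\langle v,s\rangle^2\le\|v\|^2,\qquad\mathbb Ee^{\langle v,s\rangle}\le e^{\|v\|^2/2}.$$

Let $p(\tau)$ be the probability of $\tau$. In the second inequality, keep only the term of one transcript $\tau$ and take $v=s(\tau)$. This gives $e^{\|s(\tau)\|^2/2}\le1/p(\tau)$. There are at most $2^b$ transcripts, so
$$\mathbb Ee^{\|s\|^2/(2b)}\le\mathbb E\,p(\tau)^{-1/b}\le\big(\mathbb E\,p(\tau)^{-1}\big)^{1/b}\le2.$$

These bounds remain true after averaging over $i$. Taking $v=\pm s'/\sqrt b$ gives
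$$\mathbb E\cosh(\langle s,s'\rangle/\sqrt b)\le\mathbb Ee^{\|s'\|^2/(2b)}\le2.$$
The bound on $\mathbb E\|s\|^2$ follows from Jensen's inequality. ∎

**Proof of Lemma 2.** Define
$$K_\Delta(z)=e^{\langle\Delta,z\rangle-\|\Delta\|^2/2}-1-\langle\Delta,z\rangle,\qquad\psi(t)=e^t-1-t.$$
Here $z$ is a fresh standard Gaussian vector. We have $\mathbb E_zK_\Delta=0$. A Gaussian change of measure and a direct expansion give
$$\mathcal R(\Delta)=\mathbb E_z[(f(\Theta+z)-\tfrac12)K_\Delta(z)],\qquad\mathbb E_z[K_\Delta K_{\Delta'}]=\psi(\langle\Delta,\Delta'\rangle).$$

Let $\Delta=-\eta g$, which takes finitely many values, and let $\Delta'$ be an independent copy. Put $W=\mathbb E\mathcal R(\Delta)^2$. Two applications of Cauchy–Schwarz give

$$\begin{aligned}W&=\mathbb E_z\Big[(f(\Theta+z)-\tfrac12)\,\mathbb E_\Delta[\mathcal R(\Delta)K_\Delta(z)]\Big]\\
&\le\tfrac12\Big(\mathbb E\big[\mathcal R(\Delta)\mathcal R(\Delta')\psi(\langle\Delta,\Delta'\rangle)\big]\Big)^{1/2}\\
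&\le\tfrac12W^{1/2}\Big(\mathbb E\,\psi(\langle\Delta,\Delta'\rangle)^2\Big)^{1/4}.\end{aligned}$$

Let $Z=\langle s,s'\rangle/\sqrt b$ and $\omega=\eta^2\sqrt b/4\le\frac14$. Then $|\langle\Delta,\Delta'\rangle|\le\omega|Z|$. Since $0\le\psi(t)\le2(\cosh t-1)$, comparing power series gives
$$\psi(\langle\Delta,\Delta'\rangle)\le8\omega^2(\cosh(Z/2)-1).$$
Also $(\cosh(Z/2)-1)^2\le\cosh^2(Z/2)-1=(\cosh Z-1)/2$. Lemma 1 now yields $\mathbb E\psi^2\le32\omega^4$. Hence
$$W^{1/2}\le\tfrac12\,32^{1/4}\omega\le2\omega=\tfrac12\eta^2\sqrt b.\qquad∎$$

**Lemma 3.** Let $F$ be differentiable with values in $[0,1]$. Let $V\ge1$, $\kappa\in(0,1]$, $\eta=\kappa/\sqrt{VT}$ and $\Theta^{t+1}=\Theta^t-\eta g^t$. Suppose that, conditionally on the past,
$$\mathbb Eg^t=\nabla F(\Theta^t),\qquad\mathbb E|\mathcal R(-\eta g^t)|\le\tfrac12\eta^2V,\qquad\mathbb E\langle\nabla F(\Theta^t),g^t\rangle^2\le\tfrac14V.$$
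Then a uniformly chosen iterate satisfies
$$\mathbb E\|\nabla F(\hat\Theta)\|^2\le\tfrac2\kappa\sqrt{V/T},\qquad\mathbb E(F(\hat\Theta)-F(\Theta^0))_+\le\kappa.$$
With $\kappa=1/100$ and $T=\lceil4\cdot10^6\,V/\epsilon^4\rceil$, it is an $\epsilon$-solution with probability at least $4/5$.

*Proof.* For $t\le T$,
$$F(\Theta^t)-F(\Theta^0)=-\eta\sum_{j<t}\|\nabla F(\Theta^j)\|^2-\eta\sum_{j<t}\langle\nabla F(\Theta^j),g^j-\nabla F(\Theta^j)\rangle+\sum_{j<t}\mathcal R(-\eta g^j).$$
The middle term is a martingale with second moment at most $T\eta^2V/4=\kappa^2/4$. The last term has expected absolute value at most $\kappa^2/2$. The expected positive part of the left side is therefore at most $\kappa/2+\kappa^2/2\le\kappa$.

Taking expectations at $t=T$ gives $\eta\sum_{j<T}\mathbb E\|\nabla F(\Theta^j)\|^2\le3/2$, and we divide by $\eta T$. For the last claim, Markov's inequality shows that each condition of Definition 2.1 fails with probability at most $1/10$. ∎

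The next lemma is the main tool for the lower bounds.

**Lemma 4.** Let $n\ge6$. Two participants hold $X=(X_j)_j$ and $Y=(Y_j)_j$, consisting of finitely many independent pairs, and run a deterministic $C$-bit protocol with transcript $\Pi$. Pair $j$ has law $\mathcal P_{\rho_j}$ under $P$ and law $\mathcal P_{\rho'_j}$ under $P'$. If $|\rho_j|\le\frac12$ and $|\rho_j'-\rho_j|\le a\le\frac14$ for all $j$, then
$$\mathrm{KL}(P'_{\Pi X}\,\|\,P_{\Pi X})\le1120\,a^2C/n.$$

*Proof.* **Step 1: product densities.** We claim that any two densities $\alpha,\beta$ on $\mathcal X$ satisfy

$$\mathbb E[\alpha\,(\chi\beta)^2]\le\frac{35}n(\operatorname{Ent}\alpha+\operatorname{Ent}\beta).\tag{A.3}$$

Put $\Lambda=2^{n/2}$ and $L=\ln\Lambda\ge2$. Split $\beta-1=\beta_1+\beta_2$, where $\beta_2=(\beta-1)\mathbf 1[\beta>\Lambda]$. The function $t\ln t-t+1$ is at least $(t-1)^2/(2\Lambda)$ on $[0,\Lambda]$, and at least $tL/2$ above $\Lambda$. Therefore
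$$\|\beta_1\|_2^2\le2\Lambda\operatorname{Ent}\beta,\qquad\|\beta_2\|_1\le\min\{1,\ 2\operatorname{Ent}\beta/L\}.$$
In particular, $(\chi\beta_2)^2\le2\operatorname{Ent}\beta/L$ pointwise.

Let $\zeta=(\chi\beta_1)^2/4$. Since $\|\beta_1\|_1\le2$, we have $0\le\zeta\le1$, and so $e^{L\zeta}\le1+\Lambda\zeta$. The operator norm of $\chi$ gives $\mathbb E\zeta\le\operatorname{Ent}\beta/(2\Lambda)$. By the variational formula for relative entropy,
$$L\,\mathbb E[\alpha\zeta]\le\operatorname{Ent}\alpha+\ln\mathbb Ee^{L\zeta}\le\operatorname{Ent}\alpha+\tfrac12\operatorname{Ent}\beta.$$
Finally, $(\chi\beta)^2\le8\zeta+2(\chi\beta_2)^2$. This proves (A.3), because $12/L\le35/n$.

**Step 2: one pair.** In this step and the next, let $P$ be any experiment with independent pairs whose correlations have absolute value at most $\rho\le\frac12$. A bar denotes the experiment with all correlations zero. We allow private coins. Under $\bar P$, the inputs are independent given the transcript. The chain rule for $\mathrm{KL}(P_{\Pi XY}\|\bar P_{\Pi XY})=I(X;Y)$ therefore gives
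$$\delta:=I(X;Y)-I(X;Y\mid\Pi)=\mathrm{KL}(P_{\Pi X}\|\bar P_{\Pi X})+\mathrm{KL}(P_{\Pi Y}\|\bar P_{\Pi Y})-\mathrm{KL}(P_\Pi\|\bar P_\Pi).$$
By data processing,

$$\mathrm{KL}(P_{\Pi X}\|\bar P_{\Pi X})\le\delta\le\mathrm{KL}(P_{\Pi X}\|\bar P_{\Pi X})+\mathrm{KL}(P_{\Pi Y}\|\bar P_{\Pi Y}).\tag{A.4}$$

Now suppose there is one pair, with correlation $\rho_1$. Let $\alpha_\pi,\beta_\pi$ be the densities of $X,Y$ under $\bar P$ given $\Pi=\pi$. The likelihood ratio of $P_{\Pi X}$ to $\bar P_{\Pi X}$ is $1+\rho_1(\chi\beta_\pi)(x)$. Bounding KL by the chi-squared divergence and applying (A.3),
$$\mathrm{KL}(P_{\Pi X}\|\bar P_{\Pi X})\le\frac{35\rho^2}n\big(\bar I(\Pi;X)+\bar I(\Pi;Y)\big).$$
The same bound holds with $Y$ on the left. Moreover,
$$\bar I(\Pi;X)\le\bar I(\Pi;X\mid Y)\le\bar{\mathbb E}\,\mathrm{KL}(P_{\Pi|XY}\|P_{\Pi|Y})\le2I(\Pi;X\mid Y).$$
The first inequality uses independence under $\bar P$. The second holds because a mixture minimizes the average divergence from its components. The third uses $\bar P_{XY}\le2P_{XY}$. Thus, for one pair,

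$$\delta\le\frac{140\rho^2}n\big(I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\big).\tag{A.5}$$

**Step 3: many pairs.** We use the conditioning of Barak et al. (2010). Let $W_j=(X_{<j},Y_{>j})$. By the chain rule,
$$I(X;Y\mid\Pi)=\sum_jI(X_j;Y\mid\Pi,X_{<j})\ge\sum_jI(X_j;Y_j\mid\Pi,W_j).$$
Hence $\delta\le\sum_j[I(X_j;Y_j)-I(X_j;Y_j\mid\Pi,W_j)]$.

Given $W_j$, the first participant can privately sample $X_{>j}$ and the second can privately sample $Y_{<j}$. The protocol is then a private-coin protocol on pair $j$, so (A.5) applies to each summand. Since $Y_{<j}$ is independent of $X_j$ given $(Y_j,W_j)$,
$$\sum_jI(\Pi;X_j\mid Y_j,W_j)\le\sum_jI(\Pi;X_j\mid X_{<j},Y)=I(\Pi;X\mid Y)\le C.$$
The symmetric sum is also at most $C$. With (A.4), we obtain

$$\mathrm{KL}(P_{\Pi X}\|\bar P_{\Pi X})\le280\rho^2C/n.\tag{A.6}$$

**Step 4: nonzero base correlations.** Return to the two experiments in the statement, and write
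$$\mathcal P_{\rho_j}=\tfrac12\mathcal P_{2\rho_j}+\tfrac12\mathcal P_0,\qquad\mathcal P_{\rho'_j}=\tfrac12\mathcal P_{2\rho_j}+\tfrac12\mathcal P_{2(\rho_j'-\rho_j)}.$$
Condition on which pairs come from the first component, and on the values of those pairs. This information has the same law in both experiments. The remaining pairs satisfy (A.6) with $\rho=2a$. Joint convexity of KL completes the proof. ∎

### A.3. Proof of Theorem 4.1

Apply Lemma 3 with $V=\sqrt b$. Lemma 1 gives unbiasedness, and
$$\mathbb E\langle\nabla F,g\rangle^2\le\tfrac14\|\nabla F\|^2\le\tfrac1{16}.$$
Since $\eta\le b^{-1/4}$, Lemma 2 gives the remainder bound. Thus $O(\sqrt b/\epsilon^4)$ passes suffice, and each costs at most $b$ bits. ∎

### A.4. Proof of Theorems 4.2 and 4.3

Set
$$n=\lfloor(b-3)/2\rfloor,\qquad\lambda=256\epsilon\le\tfrac12,\qquad a=\lambda/\sqrt n,$$
and choose $b_0$ so that $n\ge10^5$.

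**The architecture.** There is one party, with weights $\theta\in\mathbb R^n$ initialized at zero. The server has no trainable weights. For each sample $i$ and each $\sigma\in\{\pm1\}^n$, the party holds $X_{i,\sigma}\in\mathcal X$ and the server holds $Y_{i,\sigma}\in\mathcal X$. With noisy weights $v=\theta+z$, the party sends
$$\sigma=\operatorname{sign}(v),\qquad X_{i,\sigma},\qquad\iota=\mathbf 1[\|v\|^2>n+6\sqrt n].$$
The server replies with $\chi=\chi(X_{i,\sigma},Y_{i,\sigma})$. The loss is $\iota/2+(1+\chi)/8$. The pass uses $2n+3\le b$ bits.

**The data.** Draw $u$ uniformly from $\{\pm1\}^n$. Given $u$, draw all pairs independently, with
$$(X_{i,\sigma},Y_{i,\sigma})\sim\mathcal P_{\rho_u(\sigma)},\qquad\rho_u(\sigma)=\tfrac12\sin(a\langle u,\sigma\rangle).$$
Call the dataset *typical* if, for every $\sigma$, the average of $\chi(X_{i,\sigma},Y_{i,\sigma})$ over $i$ is within $\epsilon$ of $\rho_u(\sigma)$. Take $N$ large enough that this has probability at least $0.9$. Define
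$$A(\theta)=\Pr[\iota=1],\qquad\Gamma(\theta)=\mathbb E\sin(a\langle u,\sigma\rangle),$$
where the randomness is that of $z$. By (A.2), a typical dataset satisfies, for all $\theta$,

$$\big\|\nabla F(\theta)-\tfrac12\nabla A(\theta)-\tfrac1{16}\nabla\Gamma(\theta)\big\|\le\epsilon/8.\tag{A.7}$$

**Solutions have small norm.** The variable $\|\theta+z\|^2$ has mean $n+\|\theta\|^2$ and variance $2n+4\|\theta\|^2$. Chebyshev's inequality gives $A(0)\le1/18$, so $F(0)<0.28$. If $\|\theta\|^2\ge12\sqrt n$, it gives
$$1-A(\theta)\le\frac{2n+4\|\theta\|^2}{\|\theta\|^4/4}\le0.1,$$
so $F(\theta)\ge0.45$. Every $\epsilon$-solution therefore has $\|\theta\|^2\le12\sqrt n$.

**Solutions are correlated with $u$.** The signs $\sigma_j$ are independent, with means $\mu_j=2\Phi(\theta_j)-1$. Note that $\|\mu\|\le\|\theta\|$. We claim that, on a typical dataset, every $\epsilon$-solution satisfies

$$|\langle u,\mu\rangle|>\frac1{2a}\qquad\text{or}\qquad|\langle u,\theta\rangle|>\frac{\sqrt n}8\|\theta\|.\tag{A.8}$$

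Put $S_j=a\sum_{k\ne j}u_k\sigma_k$. Conditioning on $\sigma_j$ and differentiating,

$$\frac{\partial\Gamma}{\partial\theta_j}=2\varphi(\theta_j)\,u_j\sin(a)\,\mathbb E\cos S_j.\tag{A.9}$$

In particular, $\|\nabla\Gamma\|\le\lambda$. Suppose both alternatives in (A.8) fail. Then $\mathbb ES_j^2\le\lambda^2+(\frac12+a)^2\le1$, so $\mathbb E\cos S_j\ge\frac12$. By Jensen's inequality and $\|\theta\|^2\le12\sqrt n$,

$$\Big\langle\nabla\Gamma,\frac u{\sqrt n}\Big\rangle\ge\frac{\sqrt n\sin a}2\sqrt{\frac2\pi}\;e^{-\|\theta\|^2/(2n)}\ge\frac\lambda4.\tag{A.10}$$

Let $w$ be the projection of $u/\sqrt n$ onto the orthogonal complement of $\theta$. Then $\|w\|\le1$ and $\|w-u/\sqrt n\|\le\frac18$, so $\langle\nabla\Gamma,w\rangle\ge\lambda/8$. The function $A$ is radial, so $\langle\nabla A,w\rangle=0$. Now (A.7) gives
$$\|\nabla F(\theta)\|\ge\lambda/128-\epsilon/8>\epsilon,$$
a contradiction. This proves (A.8).

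**Information needed.** Consider a $C$-bit training protocol that succeeds with probability $2/3$ on every dataset. By averaging, we can fix its coins so that, with probability at least $1/2$, its output satisfies both $\|\theta\|^2\le12\sqrt n$ and (A.8). The output is then a function of $(\Pi,X)$.

For a fixed $\theta$ in this ball and an independent uniform $u$, Hoeffding's inequality bounds the probability of (A.8) by
$$2e^{-\sqrt n/(96\lambda^2)}+2e^{-n/128}\le4e^{-J},\qquad J:=\min\Big\{\frac{\sqrt n}{96\lambda^2},\ \frac n{128}\Big\}.$$
Our choice of $n$ ensures $J\ge13$. If an event has probability $p$ under a joint law and $p_0$ under the product of its marginals, the mutual information is at least $p\ln(1/p_0)-\ln2$. Hence

$$I(u;\Pi,X)\ge\tfrac12(J-\ln4)-\ln2\ge J/4.\tag{A.11}$$

**Information available.** Flipping one coordinate of $u$ changes each $\rho_u(\sigma)$ by at most $a$. Lemma 4 and convexity of KL give $I(u_j;\Pi,X\mid u_{-j})\le1120a^2C/n$. The coordinates of $u$ are independent, so

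$$I(u;\Pi,X)\le\sum_{j=1}^nI(u_j;\Pi,X\mid u_{-j})\le1120\lambda^2C/n.\tag{A.12}$$

Combining (A.11) and (A.12),
$$C\ge\frac{nJ}{4480\lambda^2}=\Omega\Big(\min\Big\{\frac{b^{3/2}}{\epsilon^4},\ \frac{b^2}{\epsilon^2}\Big\}\Big).$$
This proves Theorem 4.2.

**One gradient.** For the upper bound in Theorem 4.3, average $g$ over $\lceil2b/\epsilon^2\rceil$ independent passes. Lemma 1 gives $\mathbb E\|g\|^2\le b/2$, so the mean squared error is at most $\epsilon^2/4$. By Markov's inequality the error exceeds $\epsilon$ with probability at most $1/4$.

For the lower bound, use the same instance. At $\theta=0$ we have $\nabla A=0$. By (A.9) and (A.10), $\nabla\Gamma(0)/16$ is a multiple of $u$ with norm at least $4\epsilon$. On a typical dataset, a successful estimate $\hat g$ is within $9\epsilon/8$ of this vector. It therefore satisfies $|\langle u,\hat g\rangle|>\sqrt n\|\hat g\|/8$. So (A.11) holds with $J=n/128$, and (A.12) gives $C=\Omega(b^2/\epsilon^2)$. ∎

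### A.5. Proof of Theorem 4.5

Fix the model and the sample. The messages $\tau_0,\dots,\tau_M$ of a pass are independent. In each local repetition of Algorithm 2, the pair $(\tau,z_m)$ has the same law as in a true pass, so the update is unbiased.

Take the Hoeffding (1948) decomposition $l=\sum_Sl_S$ over subsets $S$ of the participants. The term $l_S$ depends only on the messages in $S$ and has mean zero in each of them. Write $\tau_j^1,\tau_j^2$ for the two messages of participant $j$. Let $\bar l_m(\tau_m)$ be the loss averaged over all choices from the other participants' pairs. Then
$$\bar l_m-\mathbb E_{\tau_m}\bar l_m=\sum_{S\ni m}2^{1-|S|}\sum_{c\in\{1,2\}^{S\setminus\{m\}}}l_S\big(\tau_m,(\tau_j^{c_j})_{j\in S\setminus\{m\}}\big).$$
Distinct summands are orthogonal, since one of them involves an independent message that the other does not.

Let $\bar g_m=\mathbb E[\bar l_m(\tau_m)z_m]$ be the mean of $g_m$ given the transmitted pairs. By (A.2), and because $k2^{1-k}\le1$ for integers $k\ge1$,
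$$\sum_m\mathbb E\|\bar g_m\|^2\le\sum_{S\ne\emptyset}|S|\,2^{1-|S|}\,\mathbb El_S^2\le\operatorname{Var}l\le\tfrac14.$$
Local sampling adds variance at most $d/(4Q)\le\frac14$. Thus $\mathbb E\|g\|^2\le\frac12$. The bounds following (A.1) give $\mathbb E|\mathcal R(-\eta g)|\le\eta^2/4$ and $\mathbb E\langle\nabla F,g\rangle^2\le1/8$. Lemma 3 applies with $V=1$, and each iteration costs at most $2b$ bits.

For the lower bound, give one party a scalar weight $\theta$, initialized at zero, and a string $x\in\{0,1\}^n$. Give the server $y\in\{0,1\}^n$, where $n=\lfloor(b-1)/2\rfloor$. They simultaneously send $x$, $y$ and $\sigma=\operatorname{sign}(\theta+z)$. The loss is $(1+(-1)^{x\cdot y}\sigma)/2$, so
$$F(\theta)=\tfrac12+(-1)^{x\cdot y}(\Phi(\theta)-\tfrac12).$$
If $|F'(\theta)|\le0.1$, then $|\theta|>1$. The condition $F(\theta)\le0.6$ then forces $\operatorname{sign}\theta=-(-1)^{x\cdot y}$. A training protocol followed by one more bit thus computes the inner product modulo 2 with error at most $1/3$. This requires $\Omega(n)$ bits (Chor & Goldreich, 1988). ∎

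## B. Common Compressors

**Proof of Theorem 4.6.** In the dithered setting, $F(\Theta)=\frac1N\sum_iF_i(h(\Theta;x^i))$, where each $F_i$ is the Gaussian smoothing of a $[0,1]$-valued function. By (A.1) and the chain rule, $\|\nabla F\|\le1$ and $\|\nabla^2F\|_{\rm op}\le5$.

Apply Lemma 1 to each sample, with the embedding in place of the weights. The estimator (3) is unbiased, and
$$\mathbb E\|g\|^2\le2b,\qquad\mathbb E\langle\nabla F,g\rangle^2\le1.$$
Hence $\mathbb E|\mathcal R(-\eta g)|\le5\eta^2b$. Lemma 3 applies with $V=10b$, giving $O(b^2/\epsilon^4)$ bits. The Jacobian $Dh$ is block diagonal, so each update is local.

For the lower bound, modify the instance of Appendix A.4 by taking
$$h(\theta)=\big(\theta,\sqrt{1+\|\theta\|^2}\big).$$
Its first two derivatives have operator norms at most $\sqrt2$ and $1$. Let $\sigma$ be the signs of the first $n$ dithered components, and let $\iota$ indicate that the last dithered component exceeds 3.

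The function $A$ is still radial. It satisfies $A(0)\le1/18$, and $A(\theta)\ge0.9$ for $\|\theta\|\ge5$. Every solution on a typical dataset thus has $\|\theta\|\le5$ and satisfies (A.8). For independent $u$, the first alternative now has probability at most $2e^{-n/(200\lambda^2)}\le2e^{-n/128}$. So (A.11) holds with $J=n/128$, and (A.12) gives $C=\Omega(b^2/\epsilon^2)$. ∎

**Computing the updates.** Suppose a party sends a single compressed embedding. If a scalar quantizer reports that $h_j+z_j\in[\alpha,\beta)$, the corresponding component of $s_m$ is
$$\frac{\varphi(\alpha-h_j)-\varphi(\beta-h_j)}{\Phi(\beta-h_j)-\Phi(\alpha-h_j)}.$$

For a planar lattice quantizer, the two-component blocks stay independent given the message. Each block of $s_m$ is a Gaussian mean over one shifted planar cell.

For top-$k$ sparsification, condition on which retained component has the smallest magnitude, and on its value. The other components are then independent truncated Gaussians. Each component of $s_m$ is therefore a ratio of two sums of $k$ one-dimensional integrals.
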